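\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}

\begin{document}

\title{\bf How Far Can Pooling Periods Tighten Difference-in-Differences Bounds with Sample Selection?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rathnayake, Negi, Bartalotti and Zhao bound the treatment effect on always-observed units one period at a time, using parallel trends from a single baseline. We determine how much shorter the identified set for an average of these effects can be than the average of their intervals. For a group that is fixed across the $T$ follow-up periods, we find the exact maximal ratio of widths as a function of the averaging weights and of an identified growth rate of outcome dispersion, and we construct data that attain it. The answer is a renewal series. It is the same with and without monotone selection and at every nonzero trimming share. With equal weights on all $T$ periods and stationary outcome increments, the maximal ratio lies between $3-2(e-1)/T$ and $3.63$. If dispersion may grow by a factor $g^{1/T}$ per period, this ratio stays bounded in long panels when $g<\Lambda\approx 8.08$, whereas point identification becomes possible when $g>\Lambda$. For a cohort treated from period $\gamma<T$, the maximal ratio under stationarity has order $T/(T-\gamma)$. An absolute bound also holds under monotone gradual attrition, given stationarity and conditions on the observed exit pattern.
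\end{abstract}

\section{Introduction}

Event studies usually end with a single number, the average effect over the follow-up periods. When treatment changes who stays in the sample, this number is generally only partially identified. \citet{rnbz}, henceforth RNBZ, give sharp difference-in-differences (DiD) bounds on the effect for always-observed units in a two-period panel. Their method trims the distribution of $Y_1-Y_0$. For longer panels, their Appendix C trims each change $Y_t-Y_0$ separately and leaves a joint analysis open.

Averaging these $2\times2$ intervals gives a valid bound on the average effect. It appears wasteful, because it lets different units be trimmed in each period even when the latent group stays the same. One might hope for a large return to trimming jointly, as in a randomized experiment with independent Gaussian outcomes, where pooling $T$ periods shortens the bounds of \citet{lee} by a factor $\sqrt T$. We ask how large the return can be in DiD. We call the width of the averaged $2\times2$ intervals, divided by the width of the identified set, the \emph{gain}.

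Our first contribution is the exact maximal gain for a latent group that is fixed over time. It is governed by an identified index $\lambda$, the largest factor by which the trimming interval of an outcome contrast widens when the contrast is moved one period later. Stationary increments give $\lambda\le1$. If $u_s$ is the renewal sequence generated by the averaging weights $w_t$, the largest gain among data with index at most $\lambda$ is
\[
C_w(\lambda)=\sum_{t}w_t\sum_{s\ge0}\lambda^s\,|u_s-u_{s-t}|,
\]
provided $\lambda$ is below an explicit threshold $\rho_w>1$. We construct data that attain this value. At the threshold, the average effect can be point identified although every $2\times2$ interval has positive width.

Our second contribution is to evaluate this limit for equal weights on periods $1,\dots,T$. When $\lambda\le1$, the gain is below $3.63$ at every horizon. No valid method can then return less than 27\% of the width obtained from RNBZ, whatever the serial correlation or the tails of the outcomes. No constant below $3$ would do. If $\lambda=g^{1/T}$, the maximal gain in long panels passes from bounded to infinite at $g\approx8.08$.

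Our third contribution concerns timing. RNBZ compare every cohort with period $0$. For a cohort treated from period $\gamma<T$, we show that the maximal gain under stationarity is of order $T/(T-\gamma)$, so late cohorts can benefit greatly. We also allow the always-observed group to shrink through monotone attrition. The gain for the person-period average is then at most $26$ if increments are stationary, observed exits among the treated are unrelated to outcomes, and the trimmed share rises at most proportionally with time and never exceeds one half.

Trimming bounds go back to \citet{hm}, \citet{zr}, \citet{imai} and \citet{lee}. Besides RNBZ, \citet{shin} and \citet{viviens} adapt them to two-period designs with nonrandom treatment. For vector outcomes, \citet{semenova} obtains sharp bounds on a linear combination by trimming that combination; see also \citet{koo}. Our Lemma~\ref{lem:set} is the DiD form of this known fact. Other failures of sharp bounds to combine are studied by \citet{skk}, across covariate cells, and by \citet{qx}, across potential outcome means. To our knowledge, none of this work limits the loss from aggregating trimming bounds over time.

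The closest mathematical antecedent is in approximation theory. In $L_p$ spaces, the modulus of continuity of a function is comparable to its distance from a moving average. This is Trigub's linearized modulus of smoothness \citep[see][]{trigub}, an instance of the strong converse inequalities of \citet{di}. Dividing one transform by another to prove such comparisons is the method of \citet{bs}. The finiteness of our constant for equal weights and $\lambda=1$ is a discrete counterpart of these results. What we add is the exact constant for general weights and growth rates on a finite panel, its attainment by selection models, and the results on thresholds and timing.

Section~\ref{sec:model} sets out the model and Section~\ref{sec:set} compares the two intervals. Section~\ref{sec:gain} derives the maximal gain, and Section~\ref{sec:timing} treats late cohorts and gradual attrition. Section~\ref{sec:concl} concludes. Proofs are in the Appendix.

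\section{Model Framework}\label{sec:model}

Periods are $t=0,\dots,T$, with $T\ge2$. Units with $D=1$ are treated from period $\gamma\ge1$ onward, and units with $D=0$ are never treated. Potential outcomes $Y_t^*(d)$ are real and integrable, with no known bounds on their support. All probabilities condition on being observed before period $\gamma$.

Let $S(d)=1$ if the unit would be observed in every period from $\gamma$ to $T$ in treatment state $d$. Write $S=S(D)$ and $\pi_d=\Pp[S=1\mid D=d]$. We call units with $S=1$ \emph{completers}. For them we see the path $Y=(Y_0,\dots,Y_T)$, where $Y_t=Y_t^*(D)$. Incomplete paths of other units may also be seen. The always-observed group is $OOO=\{S(0)=S(1)=1\}$. The following are the assumptions of RNBZ, stated for this selection indicator.

\begin{assumption}[No anticipation]\label{a:na}
For $t<\gamma$, treatment affects neither outcomes nor whether they are observed.
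\end{assumption}

\begin{assumption}[Parallel trends for OOO]\label{a:pt}
For each $t\ge\gamma$, $\E[Y_t^*(0)-Y_0^*(0)\mid D=d,OOO]$ does not depend on $d$.
\end{assumption}

\begin{assumption}[Monotone selection]\label{a:ms}
$S(1)\ge S(0)$ almost surely.
\end{assumption}

\begin{assumption}[Ignorability in potential selection]\label{a:is}
(a) $S(0)$ is independent of $D$. (b) $S(1)$ is independent of $D$.
\end{assumption}

Assumptions~\ref{a:na} and~\ref{a:pt} are maintained, and there are two scenarios. In each, $p_d$ is the smallest possible share of OOO units among completers in arm $d$.
\begin{itemize}
\item \emph{With monotonicity:} Assumptions~\ref{a:ms} and~\ref{a:is}(a) hold and $0<\pi_0\le\pi_1$. Here $p_1=\pi_0/\pi_1$ and $p_0=1$.
\item \emph{Without monotonicity:} both parts of Assumption~\ref{a:is} hold and $\pi_0+\pi_1>1$. Here $p_d=(\pi_0+\pi_1-1)/\pi_d$.
\end{itemize}
Arm $d$ is \emph{trimmed} if $p_d<1$. The target is an aggregate of the kind used by \citet{cs}:
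\[
\theta=\sum_{t=\gamma}^T w_t\tau_t,\qquad \tau_t=\E[Y_t^*(1)-Y_t^*(0)\mid D=1,OOO].
\]
The weights are known, nonnegative and sum to one. We assume throughout that $w_T>0$ and that the periods with positive weight have greatest common divisor one. Any average over two or more periods takes this form after dropping unused periods and rescaling time.

If selection is settled once, at treatment, the $\tau_t$ are the parameters of Appendix C of RNBZ. Otherwise they are the balanced-panel versions of those parameters. Section~\ref{sec:gradual} treats period-specific groups.

\section{What is lost by averaging two-period bounds?}\label{sec:set}

For integrable $Z$ and $0<p\le1$, define the trimmed means and their scaled difference:
\[
LB_p(Z)=\frac1p\int_0^pF_Z^{-1}(v)\,dv,\qquad
UB_p(Z)=\frac1p\int_{1-p}^1F_Z^{-1}(v)\,dv,\qquad
N_p=p\,(UB_p-LB_p).
\]
A superscript $d$ means that the distribution is that of completers in arm $d$.

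A \emph{contrast} is a real polynomial $\ell(z)=\sum_t\ell_tz^t$ with $\ell(1)=0$. If its degree is at most $T$, put $Y[\ell]=\sum_t\ell_tY_t$ and
\[
\Delta(\ell)=\frac{N^1_{p_1}(Y[\ell])}{p_1}+\frac{N^0_{p_0}(Y[\ell])}{p_0}.
\]
This is an identified seminorm. The interval of RNBZ for $\tau_t$ has width $\Delta(1-z^t)$, so the averaged interval has width
\[
\overline\Delta=\sum_tw_t\,\Delta(1-z^t).
\]
Let $W(z)=\sum_tw_tz^t$ and $A=\sum_tw_t(Y_t-Y_0)=Y[W-1]$.

\begin{lemma}[Identified set for $\theta$]\label{lem:set}
In either scenario, the identified set for $\theta$ is
\[
\big[\,LB^1_{p_1}(A)-UB^0_{p_0}(A),\ \ UB^1_{p_1}(A)-LB^0_{p_0}(A)\,\big],
\]
and its width is $\Delta(1-W)$. The set is unchanged if $(S(0),S(1))$ is assumed jointly independent of $D$.
\end{lemma}

Appendix~\ref{p:set} gives the proof. When $\overline\Delta>0$, the gain is
\[
G=\overline\Delta\big/\Delta(1-W)\ \in[1,\infty].
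\]
It can be infinite. With $T=2$ and equal weights, $Y_2-Y_0=-(Y_1-Y_0)$ gives $A=0$. In this example the second increment is twice as dispersed as the first, which suggests measuring the growth of dispersion.

Multiplying a contrast by $z$ moves it one period later. For a data distribution $P$, define the \emph{growth index}
\[
\lambda(P)=\inf\big\{\lambda\ge0:\ \Delta(z\ell)\le\lambda\,\Delta(\ell)\text{ for all contrasts $\ell$ of degree at most }T-1\big\},
\]
with $\inf\emptyset=\infty$. A bound on $\lambda(P)$ describes the observed data. It places no restriction on which completers are always observed.

\begin{lemma}[Stationary increments]\label{lem:stat}
Let $Y_t=\alpha+\mu_t+\beta(1-\varphi^t)+V_t$, with integrable terms. Here $\alpha$ is any unit effect, the $\mu_t$ are constants, $V$ has strictly stationary increments, $\beta$ is independent of $V$, and $0\le\varphi<1$, with $0^0=1$. Then
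\begin{equation}\label{eq:shift}
N_p(Y[z\ell])\le N_p(Y[\ell])\quad\text{for all $p$ and all contrasts of degree at most }T-1.
\end{equation}
If completers in each trimmed arm have paths of this form, then $\lambda(P)\le1$.
\end{lemma}

Appendix~\ref{p:stat} gives the proof. The lemma covers stationary shocks, random walks and unit-specific linear trends. The term in $\beta$ allows heterogeneous treatment effects that appear in period~1 or phase in from there.

\section{The Largest Possible Gain}\label{sec:gain}

\subsection{General Weights}

The renewal sequence of the weights is defined by $u_s=0$ for $s<0$, $u_0=1$, and $u_s=\sum_tw_tu_{s-t}$ for $s\ge1$. Let
\[
\rho_w=\min\{|z|:z\in\mathbb C,\ W(z)=1,\ z\ne1\}.
\]
This set is nonempty, since $1-W$ has degree $T\ge2$ and a simple zero at $1$. If $|z|\le1$ and $W(z)=1$, then $z^t=1$ whenever $w_t>0$, which forces $z=1$. Hence $\rho_w>1$. For $0\le\lambda<\rho_w$, the following series converge:
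\[
\kappa_t(\lambda)=\sum_{s\ge0}\lambda^s|u_s-u_{s-t}|,\qquad C_w(\lambda)=\sum_tw_t\,\kappa_t(\lambda).
\]

\begin{theorem}[Lower bound on the sharp width]\label{thm:lower}
In either scenario, suppose $\lambda(P)\le\lambda<\rho_w$. Then
\begin{equation}\label{eq:main}
\Delta(1-z^t)\le\kappa_t(\lambda)\,\Delta(1-W),\qquad t=1,\dots,T.
\end{equation}
In particular, the identified set for $\theta$ has width at least $\overline\Delta/C_w(\lambda)$.
\end{theorem}

The proof, in Appendix~\ref{p:lower}, expands each two-period contrast in shifted copies of the pooled contrast. The shifts eventually run past period $T$, so the argument moves the remainder back one period at each step. It uses only outcomes inside the panel.

\begin{theorem}[Attainment]\label{thm:attain}
Fix the weights, the scenario, and any selection rates for which some arm is trimmed.
\begin{enumerate}
\item[(a)] For $0<\lambda<\rho_w$, there are data with bounded outcomes, $\lambda(P)=\lambda$ and $G=C_w(\lambda)$. Among data with $\lambda(P)\le\lambda$ whose paths have a density, the supremum of $G$ is also $C_w(\lambda)$.
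\item[(b)] Among data whose paths are strictly stationary and have a density, the supremum of $G$ is $C_w(1)$.
\item[(c)] There are data with Gaussian paths and $\lambda(P)=\rho_w$ for which $\theta$ is point identified and every $2\times2$ interval has positive width.
\end{enumerate}
\end{theorem}

Appendix~\ref{p:attain} gives the constructions. Together, the two theorems show that
\[
\max_{P:\ \lambda(P)\le\lambda}G=
\begin{cases}C_w(\lambda),&0<\lambda<\rho_w,\\ \infty,&\lambda\ge\rho_w.\end{cases}
\]
For example, $T=2$ with equal weights gives $1-W=(1-z)(2+z)/2$. Then $\rho_w=2$ and $C_w(\lambda)=2/(2-\lambda)$. Under stationarity, pooling two periods can at best halve the width.

\subsection{Equal Weights}

Let $\gamma=1$ and $w_t=1/T$, and write $C_T$ and $\rho_T$ for $C_w$ and $\rho_w$. Define
\[
\Lambda=\min\{|1+\zeta|:\zeta\in\mathbb C,\ e^\zeta=1+\zeta,\ \zeta\ne0\}.
\]
The numbers $-1-\zeta$ are the nonreal values of the Lambert function at $-1/e$ \citep{corless}. Numerically, the minimum occurs at $\zeta\approx2.0888\pm7.4615i$, and $\Lambda\approx8.08$.

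\begin{theorem}[Gain for the time average]\label{thm:equal}
Consider equal weights on periods $1,\dots,T$, in either scenario, with some arm trimmed.
\begin{enumerate}
\item[(a)] For every $T\ge2$,
\[
3-\frac{2(e-1)}T\ \le\ C_T(1)\ <\ 3+\sqrt{e^2-7}\ <\ 3.63 .
\]
\item[(b)] If the centered increments of completers in each trimmed arm form a stationary Gaussian sequence, then $G\le\sqrt{8/3}<1.64$.
\item[(c)] If $0<g<\Lambda$, then $g^{1/T}<\rho_T$ for all large $T$, and $\limsup_TC_T(g^{1/T})<\infty$. If $g>\Lambda$, then for all large $T$ there are data with $\lambda(P)\le g^{1/T}$ and $G=\infty$.
\end{enumerate}
\end{theorem}

Appendix~\ref{p:equal} gives the proof. For comparison, independent and identically distributed Gaussian shocks give $G=\sqrt{2T/(T+1)}$, because the baseline shock does not average out. A Gaussian random walk gives $G\to2/\sqrt3$. Part (a) shows that no form of stationary dependence, including seasonality or negative autocorrelation, makes the gain grow without bound. Part (b) shows that the extreme cases are not Gaussian. In our constructions, outcomes change for only a minority of units.

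\begin{remark}[Other effect profiles]\label{rem:profile}
In Lemma~\ref{lem:stat}, replace $1-\varphi^t$ by any constants $\psi_t\ge0$ with $\psi_0=0$. This allows effects that start late or fade. Then $G\le C_w(1)+1$ for all weights; see Appendix~\ref{p:lower}.
\end{remark}

\begin{remark}[Inference]
Suppose a confidence set covers $\theta$ with probability at least $1-a$ under every model compatible with $P$. Integrating over the identified set shows that its expected length is at least $(1-a)\Delta(1-W)$. Theorem~\ref{thm:lower} therefore limits confidence sets at every sample size.
\end{remark}

\begin{remark}[Additional assumptions]
These limits concern parallel trends from one baseline, as in RNBZ. Stronger assumptions can overcome them. Suppose monotonicity holds, treated completers have $Y_t=\alpha+\beta t$, and parallel trends is also imposed between periods $-1$ and $0$. The control arm then identifies $\E[\beta\mid D=1,OOO]$, and hence $\theta$.
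\end{remark}

\section{Staggered Adoption and Gradual Attrition}\label{sec:timing}

\subsection{Late Cohorts}

A staggered design compares each cohort with the never treated. When period $0$ is the baseline for all cohorts, a late cohort's treatment window is short relative to its distance from the baseline.

\begin{theorem}[Gain for cohort $\gamma$]\label{thm:late}
Let $1\le\gamma\le T-1$, and let $w$ be uniform on $\{\gamma,\dots,T\}$. Then
\[
\frac15\cdot\frac T{T-\gamma}\ \le\ C_w(1)\ \le\ 125\cdot\frac T{T-\gamma}.
\]
If some arm is trimmed, stationary Gaussian paths can produce a gain at least as large as the left side.
\end{theorem}

Appendix~\ref{p:late} gives the proof. Thus the maximal gain under stationarity stays bounded exactly when the treatment window occupies a fraction of the panel that is bounded away from zero. We have not optimized the constants here or in the next theorem.

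\subsection{Gradual Attrition}\label{sec:gradual}

Now let $\gamma=1$, and let $L(d)\in\{0,\dots,T\}$ be the last period in which a unit is observed in state $d$. Exit is permanent. Write $L=L(D)$ and $\pi_{dt}=\Pp[L\ge t\mid D=d]$, and suppose $\pi_{dT}>0$. Assumptions~\ref{a:pt}--\ref{a:is} are replaced by their period-specific versions.

\begin{assumption}[Period-specific groups]\label{a:grad}
$L(1)\ge L(0)$, and $L(0)$ is independent of $D$. For each $t\ge1$, $\E[Y_t^*(0)-Y_0^*(0)\mid D=d,L(0)\ge t]$ does not depend on $d$.
\end{assumption}

The always-observed group in period $t$ is $\{L(0)\ge t\}$. RNBZ bound its effect
\[
\tau_t^\circ=\E[Y^*_t(1)-Y^*_t(0)\mid D=1,L(0)\ge t]
\]
by trimming a share $q_t=1-\pi_{0t}/\pi_{1t}$ of the treated units observed at $t$. We consider the average effect per always-observed person-period,
\[
\theta^\circ=\sum_{t=1}^T\pi_{0t}\tau_t^\circ\Big/\sum_{t=1}^T\pi_{0t}.
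\]

\begin{theorem}[Gain under gradual attrition]\label{thm:grad}
Let Assumptions~\ref{a:na} and~\ref{a:grad} hold, and suppose the observed data satisfy two conditions.
\begin{enumerate}
\item[(i)] The treated data are distributed as $(L,Y_0,\dots,Y_L)$, where the path $Y$ is independent of $L$ and satisfies \eqref{eq:shift}.
\item[(ii)] $0<q_1\le\dots\le q_T\le1/2$, and $q_t/t$ is nonincreasing.
\end{enumerate}
Then the identified set for $\theta^\circ$ contains an interval whose width is at least $1/26$ of the width of the correspondingly weighted average of the $2\times2$ intervals.
\end{theorem}

Appendix~\ref{p:grad} gives the proof. Condition (i) leaves the counterfactual exit date $L(0)$ free to depend on outcomes. Condition (ii) holds with constant exit hazards that are lower under treatment, as long as $q_T\le1/2$. Some restriction on timing is needed. If no treated unit exits and $q_t$ jumps from zero to a constant at a late date, the problem reduces to that of Theorem~\ref{thm:late}.

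\section{Conclusion}\label{sec:concl}

For a fixed always-observed group and a single baseline, the largest improvement over averaged two-period trimming bounds is the renewal series $C_w(\lambda)$. With stationary increments and equal weights on all follow-up periods, it is less than a factor of $3.63$, however long the panel. Joint trimming is simple and worth doing, but in that setting a longer follow-up cannot change the order of the width. Arbitrarily large improvements are possible for late cohorts and for outcomes whose dispersion grows fast enough. The exact constant under gradual attrition remains open.

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Proofs of Results}

\subsection{Preliminaries}

Let $\mathcal H_p$ be the set of random variables $h$ with $0\le h\le1$ and $\E h=p$. As $h$ ranges over $\mathcal H_p$, the mean $\E[hZ]/p$ fills the interval $[LB_p(Z),UB_p(Z)]$. Functions of $Z$ suffice: the endpoints put weight one on a tail, with fractional weight on a boundary atom, and mixtures give the rest. Hence
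\[
N_p(Z)=\max_{h,h'\in\mathcal H_p}\E[(h-h')Z]=\int_0^p\big\{F_Z^{-1}(1-v)-F_Z^{-1}(v)\big\}\,dv .
\]
We use four consequences.
\begin{enumerate}
\item[(N1)] $N_p$ is a seminorm. It depends only on the distribution of $Z$ and ignores additive constants.
\item[(N2)] $N_p=N_{1-p}$ for $0<p<1$, $N_1=0$, and $N_p$ is nondecreasing in $p$ on $(0,1/2]$.
\item[(N3)] $N_p(Z)\le\E|Z|$, with equality if $\Pp[Z\ne0]\le\min(p,1-p)$. For equality, take $h$ and $h'$ to be the indicators of $Z>0$ and $Z<0$, adjusted on $\{Z=0\}$ to have mean $p$.
\item[(N4)] $N_p(Z+Z')\ge N_p(Z)$ if $Z'$ is independent of $Z$. To see this, take $h$ and $h'$ to be functions of $Z$.
\end{enumerate}

Let $U(z)=\sum_su_sz^s=1/(1-W(z))$. For a contrast $\ell$ of any degree, let
\[
a_s(\ell)=\sum_t\ell_tu_{s-t}
\]
be the coefficient of $z^s$ in $\ell U$. Since $\ell(1)=0$, the function $\ell U$ is analytic in $|z|<\rho_w$. Therefore
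\begin{equation}\label{eq:decay}
a_s(\ell)=O(r^{-s})\quad\text{for every }0<r<\rho_w .
\end{equation}
For $\lambda<\rho_w$, put $|\ell|_\lambda=\sum_s\lambda^s|a_s(\ell)|$. This is a norm when $\lambda>0$, and
\begin{equation}\label{eq:norm}
|z\ell|_\lambda=\lambda|\ell|_\lambda,\qquad|1-W|_\lambda=1,\qquad|1-z^t|_\lambda=\kappa_t(\lambda).
\end{equation}

\subsection{Proof of Lemma \ref{lem:set}}\label{p:set}

Assumptions~\ref{a:na} and~\ref{a:pt} give
\[
\theta=\E[A\mid D=1,OOO]-\E[A\mid D=0,OOO].
\]
With monotonicity, $\Pp[OOO\mid D=d]=\pi_0$. Without it, $\Pp[OOO\mid D=d]\ge\pi_0+\pi_1-1$. In both cases OOO units form a share $\tilde p_d\ge p_d$ of completers in arm $d$. Among these completers,
\[
h_d=(p_d/\tilde p_d)\,\Pp[OOO\mid Y,D=d,S=1]
\]
belongs to $\mathcal H_{p_d}$, and $\E[A\mid D=d,OOO]=\E^d[h_dA]/p_d$. So $\theta$ lies in the stated interval.

Conversely, take any functions $h_d(Y)\in\mathcal H_{p_d}$. Keep all observed variables and set unrecorded factual outcomes to zero. Give a completer in arm $d$ the value $S(1-d)=1$ with probability $h_d(Y)$. For the remaining units, proceed as follows.
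\begin{itemize}
\item With monotonicity, treated non-completers receive $S(0)=0$. Control non-completers, if any, receive $S(1)=1$ with probability $(\pi_1-\pi_0)/(1-\pi_0)$. In both arms, $(S(0),S(1))$ equals $(1,1)$, $(0,1)$, $(0,0)$ with probabilities $\pi_0$, $\pi_1-\pi_0$, $1-\pi_1$.
\item Without monotonicity, every non-completer in arm $d$ receives $S(1-d)=1$. In both arms, $(S(0),S(1))$ equals $(1,1)$, $(0,1)$, $(1,0)$ with probabilities $\pi_0+\pi_1-1$, $1-\pi_0$, $1-\pi_1$.
\end{itemize}
Thus the selection assumptions hold, with joint independence.

For treated units and $t\ge\gamma$, set $Y_t^*(0)=Y_0+\E[Y_t-Y_0\mid D=0,OOO]$. Set every other counterfactual outcome equal to the factual one. Assumptions~\ref{a:na} and~\ref{a:pt} hold, the data are reproduced, and
\[
\theta=\E^1[h_1A]/p_1-\E^0[h_0A]/p_0 .
\]
Varying $h_0$ and $h_1$ fills the interval. \qed

\subsection{Proof of Lemma \ref{lem:stat}}\label{p:stat}

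Up to constants, $Y[\ell]=V[\ell]-\ell(\varphi)\beta$ and $Y[z\ell]=V[z\ell]-\varphi\ell(\varphi)\beta$. A contrast is a linear combination of increments, so $V[z\ell]$ and $V[\ell]$ have the same distribution. Both are independent of $\beta$. Let $f(x)=N_p(V[\ell]-x\ell(\varphi)\beta)$. It is convex by (N1), and $f(0)\le f(1)$ by (N4). Hence $N_p(Y[z\ell])=f(\varphi)\le f(1)=N_p(Y[\ell])$. Summing over trimmed arms gives $\lambda(P)\le1$. \qed

\subsection{Proof of Theorem \ref{thm:lower} and Remark \ref{rem:profile}}\label{p:lower}

\begin{lemma}\label{lem:semi}
Let $\|\cdot\|$ be a seminorm on contrasts of degree at most $T$. Suppose $\|z\ell\|\le\lambda\|\ell\|$ whenever $\deg\ell\le T-1$, where $\lambda<\rho_w$. Then $\|\ell\|\le|\ell|_\lambda\,\|1-W\|$ for every contrast of degree at most $T$.
\end{lemma}

\begin{proof}
Set $\ell^{(0)}=\ell$, and define $\ell^{(s+1)}$ by
\[
z\,\ell^{(s+1)}=\ell^{(s)}-\ell^{(s)}(0)\,(1-W).
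\]
The right side has degree at most $T$ and vanishes at $0$ and $1$. So $\ell^{(s+1)}$ is a contrast of degree at most $T-1$, and
\begin{equation}\label{eq:step}
\|\ell^{(s)}\|\le|\ell^{(s)}(0)|\,\|1-W\|+\lambda\|\ell^{(s+1)}\|.
\end{equation}
Iterating the definition gives $\ell U=\sum_{s<n}\ell^{(s)}(0)z^s+z^n\ell^{(n)}U$. It follows that $\ell^{(s)}(0)=a_s(\ell)$ and
\[
\ell^{(n)}=(1-W)\sum_{j\ge0}a_{n+j}(\ell)z^j .
\]
Each coefficient of $\ell^{(n)}$ is therefore at most $2\max_{0\le j\le T}|a_{n+j}(\ell)|$ in absolute value. A seminorm on a finite-dimensional space is bounded by a constant times the largest absolute coefficient. By \eqref{eq:decay} with $\lambda<r<\rho_w$, we get $\lambda^n\|\ell^{(n)}\|\to0$. Iterating \eqref{eq:step} proves the claim.
\end{proof}

Theorem~\ref{thm:lower} is the case $\|\cdot\|=\Delta$ and $\ell=1-z^t$.

For Remark~\ref{rem:profile}, let $\bar\psi=\sum_tw_t\psi_t$. Apply Lemma~\ref{lem:semi} to $\ell\mapsto N_p(V[\ell])$ in each trimmed arm. This gives
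\[
\sum_tw_tN_p(Y_t-Y_0)\le C_w(1)\,N_p(V[W-1])+N_p(\bar\psi\beta).
\]
Up to a constant, $A=V[W-1]+\bar\psi\beta$. By (N4), both seminorms on the right are at most $N_p(A)$. \qed

\subsection{Proof of Theorem \ref{thm:attain}}\label{p:attain}

We use the same path distribution for completers in both arms. By the proof of Lemma~\ref{lem:set}, any integrable choice is compatible with the assumptions. Let $q>0$ be the minimum of $\min(p_d,1-p_d)$ over trimmed arms, and let $\varepsilon$ be Bernoulli with mean $q$. If the path is zero whenever $\varepsilon=0$, then by (N3), $\Delta(\ell)$ is a fixed positive multiple of $\E|Y[\ell]|$.

\emph{(a)} Choose $r\in(\lambda,\rho_w)$. Let $J$ be independent of $\varepsilon$, with $\Pp[J=s]=(1-\lambda/r)(\lambda/r)^s$ for $s\ge0$. Define
\[
Y_t=\varepsilon\,r^J(u_{J-t}-u_J).
\]
These outcomes are bounded by \eqref{eq:decay}. For each contrast, $Y[\ell]=\varepsilon r^Ja_J(\ell)$, so
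\[
\E|Y[\ell]|=q\,(1-\lambda/r)\,|\ell|_\lambda .
\]
Now \eqref{eq:norm} gives $\lambda(P)=\lambda$, equality in \eqref{eq:main} for every $t$, and $G=C_w(\lambda)$.

To obtain a density, start from this construction at some $\lambda'\in(0,\lambda)$ and add independent $N(0,\eta^2)$ errors. As $\eta\to0$, (N1) and (N3) show that $\Delta$ converges uniformly on the unit sphere of contrasts. The limit is a norm, so the index tends to $\lambda'$ and the gain tends to $C_w(\lambda')$. Finally, $C_w(\lambda')\uparrow C_w(\lambda)$ as $\lambda'\uparrow\lambda$.

\emph{(b)} The upper bound follows from Lemma~\ref{lem:stat} and Theorem~\ref{thm:lower}. For the lower bound, fix integers $n,M\ge1$. The sequence $u_s-u_{s-n}$ is absolutely summable, so we may define the $M$-periodic sequence
\[
x_s=\sum_{j\in\mathbb Z}(u_{s+jM}-u_{s+jM-n}).
\]
Let $J$ be uniform on $\{0,\dots,M-1\}$ and independent of $\varepsilon$. The process $Y_t=\varepsilon x_{J-t}$ is strictly stationary, and
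\[
\frac Mq\,\E|Y[\ell]|=\sum_{s=0}^{M-1}\Big|\sum_{j}\big\{a_{s+jM}(\ell)-a_{s+jM-n}(\ell)\big\}\Big|.
\]
By absolute summability, the right side tends to $\sum_s|a_s(\ell)-a_{s-n}(\ell)|$ as $M\to\infty$. That sum tends to $2|\ell|_1$ as $n\to\infty$. So $G$ comes arbitrarily close to $C_w(1)$. Adding small independent and identically distributed Gaussian errors preserves stationarity and gives a density, with an arbitrarily small change in $G$.

\emph{(c)} Let $\xi$ have independent standard normal real and imaginary parts. For $z_0\in\mathbb C$, consider
\begin{equation}\label{eq:wave}
Y_t=\operatorname{Re}(\xi z_0^t).
\end{equation}
Then $Y[\ell]\sim N(0,|\ell(z_0)|^2)$, so $\Delta(\ell)$ is a fixed positive multiple of $|\ell(z_0)|$. Choose $z_0$ with $W(z_0)=1$ and $|z_0|=\rho_w$. The index is $\rho_w$ and $\Delta(1-W)=0$. Since $|z_0|>1$, each $\Delta(1-z^t)$ is positive. \qed

\subsection{Proof of Theorem \ref{thm:equal}}\label{p:equal}

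\emph{(a)} We have $C_T(1)=\sum_{s\ge0}\delta_s$, where
\[
\delta_s=\frac1T\sum_{t=1}^T|u_{s-t}-u_s|,\qquad\delta_0=1 .
\]
For $s\ge1$, $u_s$ is the mean of its $T$ predecessors, and $\delta_s$ is their mean absolute deviation.

Put $b=1+1/T$. Induction gives $u_s=b^{s-1}/T$ for $1\le s\le T$. For these $s$, the only predecessor above the mean is $u_0=1$. Hence $\delta_s=2(1-u_s)/T$, and
\begin{equation}\label{eq:head}
\sum_{s=0}^T\delta_s=3-\frac{2(b^T-1)}T .
\end{equation}
Since $b^T\le e$, the lower bound follows.

To bound the remaining terms, let $c_t=(T-t+1)/T$, so that $\sum_{t=1}^Tc_t=(T+1)/2$. The identity $(1-W)/(1-z)=\sum_tc_tz^{t-1}$, multiplied by $U$, gives $\sum_tc_tu_{s-t}=1$ for $s\ge1$. For such $s$, define
\[
v_s=\frac1T\sum_{t=1}^T(u_{s-t}-u_s)^2,\qquad
H_s=\min_x\sum_{t=1}^Tc_t(u_{s-t}-x)^2=\sum_{t=1}^Tc_tu_{s-t}^2-\frac2{T+1}.
\]
The second expression for $H_s$ gives
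\[
H_s-H_{s+1}=\frac1T\sum_{t=1}^Tu_{s-t}^2-u_s^2=v_s .
\]
The first, with $x=u_s$, gives $0\le H_s\le Tv_s$. Whenever $v_s>0$, we therefore have
\[
\delta_s\le\sqrt{v_s}=\frac{H_s-H_{s+1}}{\sqrt{v_s}}\le\sqrt T\,\frac{H_s-H_{s+1}}{\sqrt{H_s}}\le2\sqrt T\big(\sqrt{H_s}-\sqrt{H_{s+1}}\big).
\]
If $v_s=0$, both ends of this chain vanish. Summing yields $\sum_{s>T}\delta_s\le2\sqrt{TH_{T+1}}$.

Next use $\sum_{j=1}^Tjy^{j-1}=\{1+y^T(Ty-T-1)\}/(y-1)^2$ with $y=b^2$, for which $T(y-1)=1+b$. Since $(1+b)^2\ge4b$,
\[
TH_{T+1}=\sum_{j=1}^Tju_j^2-\frac2b=\frac{1+b^{2T+1}}{(1+b)^2}-\frac2b\le\frac{b^{2T+1}-7}{4b}.
\]
Thus $\sum_{s>T}\delta_s\le\sqrt{b^{2T+1}-7}$.

With $x=1/(2T+1)$ and $\eta=1/\{6T(T+1)\}$,
\[
(2T+1)\log b=2\sum_{k\ge0}\frac{x^{2k}}{2k+1}\le2+\frac{2x^2}{3(1-x^2)}=2+\eta .
\]
So $b^{2T+1}\le e^2(1+2\eta)$. Concavity of the square root and $e^2/\sqrt{e^2-7}<12$ give
\[
\sum_{s>T}\delta_s\le\sqrt{e^2-7}+12\eta<\sqrt{e^2-7}+\frac2T .
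\]
Since $b^T\ge2$, the sum in \eqref{eq:head} is at most $3-2/T$. Adding the two estimates proves (a).

\medskip
\emph{(b)} We first show that, for $z=e^{i\omega}$,
\begin{equation}\label{eq:trig}
\frac1T\sum_{t=1}^T|1-z^t|^2\le\frac83\,|1-W(z)|^2 .
\end{equation}
By symmetry, take $0<\omega\le\pi$. The left side equals $2(1-x)$, where
\[
x=\operatorname{Re}W(z)=\frac1T\left\{\frac{\sin((T+\frac12)\omega)}{2\sin(\omega/2)}-\frac12\right\}.
\]
If $\pi\le(T+\frac12)\omega\le2\pi$, then $x<0$. If $(T+\frac12)\omega>2\pi$, then $\sin(\omega/2)\ge\omega/\pi$ gives $x\le1/4$. In both cases $|1-W|^2\ge(1-x)^2\ge\frac34(1-x)$, which is \eqref{eq:trig}.

Suppose instead that $(T+\frac12)\omega<\pi$. Each $1-z^t$ has argument in $(-\pi/2,0)$ and modulus $y_t=2\sin(t\omega/2)$. Projecting on $e^{-i\pi/4}$ gives $|1-W|\ge\bar y/\sqrt2$, where $\bar y$ is the mean of the $y_t$. Let $y'_t=2t\bar y/(T+1)$. Because $y_t/t$ decreases, the differences $y_t-y'_t$ are first nonnegative and then nonpositive, and they sum to zero. Because $y_t+y'_t$ increases, $\sum_t(y_t-y_t')(y_t+y_t')\le0$. Hence
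\[
\frac1T\sum_ty_t^2\le\frac1T\sum_t(y_t')^2\le\frac43\,\bar y^2\le\frac83\,|1-W|^2 .
\]
This proves \eqref{eq:trig}.

If $F$ is the spectral measure of the increments, then
\[
\operatorname{Var}Y[\ell]=\int\left|\frac{\ell(e^{i\omega})}{1-e^{i\omega}}\right|^2dF(\omega),
\]
with the integrand extended continuously to $\omega=0$. By \eqref{eq:trig} and the Cauchy--Schwarz inequality, the average standard deviation of $Y_t-Y_0$ is at most $\sqrt{8/3}$ times that of $A$. For Gaussian variables, $N_p$ is proportional to the standard deviation. Summing over arms proves (b).

\medskip
\emph{(c)} Put $n=T+1$, $z=1+\zeta/n$ and $f_n(\zeta)=z^n-1-\zeta$. Summing the geometric series gives
\[
1-W(z)=-\frac{f_n(\zeta)}{T(z-1)},\qquad\frac{W(z)}{1-W(z)}=\frac{z-z^n}{f_n(\zeta)}.
\]
So the zeros $z\ne1$ of $1-W$ correspond to the nonzero zeros of $f_n$, and at these points $|z|^n=|1+\zeta|$. Also, $f_n\to f(\zeta)=e^\zeta-1-\zeta$ locally uniformly.

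By Hurwitz's theorem, $\limsup_T\rho_T^{\,n}\le\Lambda$. If $g>\Lambda$, then $\rho_T<g^{1/T}$ for large $T$, and Theorem~\ref{thm:attain}(c) applies.

Now let $g<\Lambda$. Choose $g_1$ with $\max(g,1)<g_1<\Lambda$, and put $r=g_1^{1/n}$. We claim that two facts hold for large $n$.

First, $r<\rho_T$. Otherwise, along a subsequence, $f_n$ has zeros $\zeta_n\ne0$ with $|1+\zeta_n|\le g_1$. Any limit point is a zero of $f$, and by the definition of $\Lambda$ it must be $0$. But $0$ is a zero of multiplicity exactly two of both $f$ and $f_n$. Hurwitz's theorem rules out a third zero of $f_n$ tending to it.

Second, $|f_n(\zeta)|\ge c(1+|\zeta|)$ on $|z|=r$, for some $c>0$ independent of $n$. For $|\zeta|\ge2g_1+3$ this holds with $c=1/2$, because $|z^n|=g_1$. If it failed for the remaining bounded $\zeta$, a subsequence would converge to a zero of $f$ with $|1+\zeta|=|e^\zeta|=g_1\in(1,\Lambda)$. No such zero exists.

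Write $(1-z^t)U=1-z^t+B_t(z)$, where
\[
B_t(z)=\frac{(1-z^t)(z-z^n)}{f_n(\zeta)}=\sum_sB_{ts}z^s .
\]
By the first fact, $B_t$ is analytic on $|z|\le r$. For $z=re^{i\omega}$ with $|\omega|\le\pi$, we have $|\zeta|\ge2n|\omega|/\pi$. By the second fact, $|B_t(z)|=O(1/(1+n|\omega|))$, uniformly in $t\le T$. Parseval's identity then gives $\sum_sr^{2s}B_{ts}^2=O(1/n)$.

Let $\lambda=g^{1/T}$. Then $n(1-\lambda^2/r^2)\to2\log(g_1/g)>0$, so $\lambda<r<\rho_T$ for large $T$. By the Cauchy--Schwarz inequality,
\[
\kappa_t(\lambda)\le1+\lambda^t+\Big(1-\frac{\lambda^2}{r^2}\Big)^{-1/2}\Big(\sum_sr^{2s}B_{ts}^2\Big)^{1/2}=O(1),
\]
uniformly in $t\le T$. \qed

\subsection{Two Renewal Inequalities}

Let $X,X_1,X_2,\dots$ be independent with distribution $w$ and mean $m$. For a contrast $\ell$, let $\nu(\ell)=\sum_s\max\{-a_s(\ell),0\}$. This functional is sublinear, and $\nu(z\ell)=\nu(\ell)$. We can therefore define $\nu_j$ for every integer $j$ by $\nu_{b-a}=\nu(z^a-z^b)$.

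The coefficients of $(1-z^t)U$ sum to its value at $z=1$, which is $t/m$. Hence, for $t\ge0$,
\begin{equation}\label{eq:nu}
\kappa_t(1)=\frac tm+2\nu_t,\qquad\nu_{-t}=\nu_t+\frac tm .
\end{equation}
Put $\nu^*=\max_{0\le t\le T}\nu_t$ and $Q_k(t)=\max_j\Pp[j<X_1+\dots+X_k\le j+t]$.

\begin{lemma}\label{lem:ren}
For every integer $t\ge0$,
\begin{equation}\label{eq:R1}
\nu_t\le\E\nu_{t-X}=\E\nu_{|t-X|}+\frac{\E(X-t)^+}m .
\end{equation}
If $k\ge1$ and the coefficient sequences of $W,\dots,W^k$ are unimodal, then also
\begin{equation}\label{eq:R2}
\nu_t\le1+\sum_{i=1}^{k-1}Q_i(t)+Q_k(t)\,\nu^* .
\end{equation}
\end{lemma}

\begin{proof}
We have $1-z^t=(1-W)+\sum_jw_j(z^j-z^t)$ and $\nu(1-W)=0$. Sublinearity and \eqref{eq:nu} give \eqref{eq:R1}. For $t>T$, the variable $t-X$ lies in $[1,t-1]$. Induction thus gives $\nu_t\le\nu^*$ for all $t\ge0$.

Let $y_s$ be the coefficients of $W^i$, with a mode at $s_0$. The difference $y_s-y_{s-t}$ is nonnegative for $s\le s_0$, nonincreasing on $[s_0,s_0+t]$, and nonpositive afterwards. So all positive coefficients of $(1-z^t)W^i$ precede all negative ones. The positive and negative parts have equal mass. This mass telescopes to a sum of $t$ consecutive values of $y$, and is at most $Q_i(t)$.

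It follows that $(1-z^t)W^k$ is a nonnegative combination of terms $z^a-z^b$ with $a<b$, of total weight at most $Q_k(t)$. Hence $\nu((1-z^t)W^k)\le Q_k(t)\nu^*$. Taking negative parts of the coefficients in
\[
(1-z^t)U=\sum_{i=0}^{k-1}(1-z^t)W^i+(1-z^t)W^kU
\]
gives \eqref{eq:R2}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:late}}\label{p:late}

Here $m=(\gamma+T)/2$, and the standard deviation of $X$ satisfies $\sigma\ge(T-\gamma)/\sqrt{12}$.

\emph{Upper bound.} We use two published facts. Convolutions of log-concave distributions on the integers are log-concave, and hence unimodal \citep{hoggar}. A log-concave distribution on the integers with variance $v$ has no atom larger than $2/\sqrt{1+4v}$ \citep[Theorem 1.1]{bmm}. Thus $Q_i(t)\le t/(\sigma\sqrt i)$.

Let $j=\lceil2T/\sigma\rceil$, so that $2\le j\le8T/(T-\gamma)$. Inequality \eqref{eq:R2} with $k=j^2$ gives
\[
\nu_t\le1+\frac t\sigma\Big(2j+\frac{\nu^*}j\Big).
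\]
Maximizing over $t\le T$ yields $\nu^*\le1+j^2+\nu^*/2$, so $\nu^*\le2+2j^2$. Substituting back gives $\nu_t\le1+5jt/\sigma$.

Since $\E|X_1-X|\le\sqrt2\,\sigma$, inequality \eqref{eq:R1} gives $\E\nu_{X_1}\le2+5\sqrt2\,j$. By \eqref{eq:nu},
\[
C_w(1)=1+2\,\E\nu_{X_1}\le5+15j\le\frac{125\,T}{T-\gamma}.
\]

\emph{Lower bound.} If $T-\gamma\ge T/5$, the claim follows from $G\ge1$. Otherwise use the stationary Gaussian process \eqref{eq:wave} with $z_0=e^{i\omega}$ and $\omega=2\pi/m$. Then $z_0^X=e^{i\omega(X-m)}$. The variable $X-m$ is symmetric, and $|X-m|\le(T-\gamma)/2\le m/2$. Therefore
\[
0<1-W(z_0)=\E[1-\cos\omega(X-m)]\le\frac{\omega^2\sigma^2}2,
\]
while
\[
\E|1-z_0^X|\ge\frac{2\omega}\pi\,\E|X-m|\ge\frac{4\omega\sigma^2}{\pi(T-\gamma)} .
\]
The gain is the ratio of these quantities. By Theorem~\ref{thm:lower},
\[
C_w(1)\ge G\ge\frac{2(T+\gamma)}{\pi^2(T-\gamma)}\ge\frac T{5(T-\gamma)}.\tag*{\qedsymbol}
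\]

\subsection{Proof of Theorem \ref{thm:grad}}\label{p:grad}

Write $Z_t=Y_t-Y_0$ and $P_n=\Pp[L=n\mid D=1]$, and multiply all widths by $\sum_t\pi_{0t}$. By (i) and (N2), the $2\times2$ interval for $\tau_t^\circ$ has unscaled width $N_{q_t}(Z_t)/(1-q_t)$. By (ii) and (N2), the averaged interval thus has scaled width
\begin{equation}\label{eq:pair}
\sum_{t=1}^T\pi_{1t}N_{q_t}(Z_t)=\sum_{n=1}^TP_n\sum_{t=1}^nN_{q_t}(Z_t)\le\sum_{n=1}^TP_n\sum_{t=1}^nN_{q_n}(Z_t).
\end{equation}
On this scale, $\theta^\circ$ equals $\E[\sum_{t\le L(0)}Z_t\mid D=1]$ minus a constant identified from the control arm.

\emph{Step 1: compatible models.} For each $n\ge1$, choose $h_n(Y_0,\dots,Y_n)\in\mathcal H_{q_n}$. Mark a treated unit with $L=n$ with probability $h_n$. Unmarked units, including those with $L=0$, receive $L(0)=L$. Marked units receive an independent draw of $L(0)$ with $\Pp[L(0)<t]=q_t/q_n$ for $1\le t\le n$. Then $L(0)\le L(1)$, and
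\[
\Pp[L(0)\ge t\mid D=1]=\pi_{1t}(1-q_t)=\pi_{0t}.
\]
Draw $L(1)$ for control units from its conditional distribution given $L(0)$ among the treated. For treated units, set $Y_t^*(0)=Y_0+\E[Z_t\mid D=0,L\ge t]$. All assumptions hold and the data are reproduced.

Given $L=n$, the mean of $\sum_{t\le L(0)}Z_t$ among the treated is
\[
\sum_{t=1}^n\E Z_t-\E\Big[h_n\sum_{t=1}^n\frac{q_t}{q_n}Z_t\Big].
\]
Varying the $h_n$ shows that the identified set contains an interval of scaled width
\begin{equation}\label{eq:joint}
\sum_{n=1}^TP_n\,N_{q_n}\Big(\sum_{t=1}^n\frac{q_t}{q_n}Z_t\Big).
\end{equation}
We compare \eqref{eq:pair} and \eqref{eq:joint} term by term. The terms with $n=1$ agree.

\emph{Step 2: the renewal constant.} Fix $n\ge2$. Let $R=\sum_{t\le n}q_t/q_n$, and use the weights $w_t=q_t/(q_nR)$ with horizon $n$. By (ii), $q_t/q_n\ge t/n$, so $R\ge n/2$. The weights are nondecreasing on $\{1,\dots,n\}$, so they are unimodal and $m\ge(n+1)/2$. Since $w_t/t$ is nonincreasing,
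\[
\Pp[X\le x]\ge\frac{x(x+1)}{n(n+1)}\ge\Big(\frac xn\Big)^2,\qquad x=0,\dots,n .
\]
Also $Q_1(t)=\Pp[X>n-t]$. Inequality \eqref{eq:R2} with $k=1$ therefore gives
\begin{equation}\label{eq:one}
\nu_t\le1+\big\{1-(1-t/n)^2\big\}\nu^*,\qquad0\le t\le n .
\end{equation}

Let $t$ attain $\nu^*$. If $t\le n/2$, then \eqref{eq:one} gives $\nu^*\le4$. If $t>n/2$, then $(X-t)^+\le X/2$. Moreover $\E|t-X|\le n/2$, because this expectation is convex in $t$ and at most $n/2$ at both $t=n/2$ and $t=n$. By \eqref{eq:R1}, \eqref{eq:one} and Jensen's inequality,
\[
\nu^*\le1+\tfrac34\nu^*+\tfrac12 .
\]
In both cases $\nu^*\le6$. By \eqref{eq:nu},
\[
\sum_{t=1}^n\kappa_t(1)\le\frac{n(n+1)}{2m}+12n\le13n .
\]

\emph{Step 3: comparison.} By \eqref{eq:shift}, Lemma~\ref{lem:semi} applies to $\ell\mapsto N_{q_n}(Y[\ell])$ with horizon $n$ and $\lambda=1$. Hence
\[
\sum_{t=1}^nN_{q_n}(Z_t)\le\frac{13n}R\,N_{q_n}\Big(\sum_{t=1}^n\frac{q_t}{q_n}Z_t\Big)\le26\,N_{q_n}\Big(\sum_{t=1}^n\frac{q_t}{q_n}Z_t\Big).
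\]
So \eqref{eq:pair} is at most $26$ times \eqref{eq:joint}. \qed

\end{document}
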